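# The price of cross-validation for the covariate-matched U-statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariate-matched U-statistic of Müller, Schick and Wefelmeyer, with a suitable non-random bandwidth, estimates the error variance efficiently if a univariate regression function has smoothness above 1/4. We determine how far this extends to the cross-validated bandwidth proposed by the same authors. We assume a bounded regression function, a positive Lipschitz covariate density on $[0,1]^d$, errors with eight moments that take more than two values, and a fine grid of bandwidths in a polynomial range. The estimator is then efficient if and only if the $L_2$-modulus of continuity of the regression function is $o(t^{(d+1)/4})$. For $d=1$ a single jump destroys efficiency, and for $d=3$ every non-constant regression function does. For $d=1$ and the Epanechnikov kernel, the exact worst-case rate over a Hölder ball is $n^{-2\beta/(2\beta+1)}$ for exponents $1/4<\beta\le1/3$ and $n^{-(1+\beta)/(4-2\beta)}$ for $1/3\le\beta\le1/2$. The rule owes its success in smooth cases to a boundary defect of the weights. If the defect is removed by reflection, efficiency fails whenever the regression function is non-constant and both it and the covariate density are twice continuously differentiable.

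*AMS 2020 subject classifications.* Primary 62G08; secondary 62G09, 62G20.

*Key words and Phrases.* Error variance, bandwidth selection, jackknife, i.i.d. representation, boundary effect, maxiset.

## 1. Introduction

Consider the model $Y=r(X)+\varepsilon$ with an unknown function $r$, a covariate $X$ in $[0,1]^d$, and a centered error $\varepsilon$ independent of $X$. The task is to estimate $\sigma^2=E\varepsilon^2$ from $n$ independent observations $(X_i,Y_i)$. We call an estimator $\hat\sigma^2$ *efficient* if

$$\hat\sigma^2=\frac1n\sum_{i=1}^n\varepsilon_i^2+o_p(n^{-1/2}).\tag{1.1}$$

It is then asymptotically normal with variance $\tau^2=E\varepsilon^4-\sigma^4$.

For $d=1$, Müller, Schick and Wefelmeyer (2003) introduced the covariate-matched U-statistic. With their kernel weights it can be written as

$$\hat\sigma^2(b)=\frac1n\sum\sum_{i\ne j}\frac12(Y_i-Y_j)^2P_{ij},\qquad P_{ij}=\frac{k_b(X_i,X_j)}{\sum_{l\ne i}k_b(X_i,X_l)}.\tag{1.2}$$

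Here $k_b(x,y)=K_b(x-y)$ and $K_b(x)=b^{-d}\prod_lK(x_l/b)$ for a univariate kernel $K$. They prove (1.1) for suitable non-random bandwidths if $r$ is Hölder with exponent $\beta>1/4$. This is their main gain over residual-based estimators such as that of Hall and Marron (1990), for which their corresponding result needs $\beta>1/2$.

Much is now known about what other estimators can achieve. Shen, Gao, Witten and Han (2020) show that the minimax rate for $d=1$ is $n^{-1/2}\vee n^{-4\beta/(4\beta+1)}$, and they discuss adaptation by Lepski's method. For smoother functions in higher dimensions see Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026).

These results do not cover the automatic version of (1.2). In their Section 4, Müller, Schick and Wefelmeyer select, from a finite set of candidates, the bandwidth $\hat b$ that minimizes

$$CV(b)=\sum_{i=1}^n\big(\hat\sigma^2(b)-\hat\sigma_i^2(b)\big)^2,\tag{1.3}$$

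where $\hat\sigma^2_i(b)$ is computed without the $i$-th observation. They study this rule by simulation only. Tong and Wang (2005) use a similar criterion for a related estimator. We know of no asymptotic theory for $\hat b$.

We give a necessary and sufficient condition on the individual function $r$ for $\hat\sigma^2(\hat b)$ to be efficient. It involves the averaged $L_2$-modulus of continuity $\omega$, defined by

$$\omega(t)^2=t^{-d}\iint_{|x-y|\le t}(r(x)-r(y))^2\,dx\,dy,$$

where $x,y$ range over the cube and $|\cdot|$ is the maximum norm. A suitable non-random bandwidth gives efficiency if $\omega(t)=O(t^\beta)$ for some $\beta>d/4$. Under Assumptions 1 to 4 below, the bandwidth $\hat b$ does so if and only if

$$\omega(t)=o(t^{(d+1)/4}),\qquad t\to0.\tag{1.4}$$

Cross-validation therefore costs as much as one additional covariate. For $d=1$ it moves the critical exponent from 1/4 back to 1/2. Our assumptions on the errors and the design are stronger than those of Müller, Schick and Wefelmeyer: we need eight moments, exclude two-point errors, and take the covariate density to be Lipschitz. We do not treat fixed designs.

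In Section 2 we expand the criterion to second order. It is essentially a jackknife variance estimator, and the form of the expansion agrees with the analysis of the jackknife by Efron and Stein (1981). Comparing a criterion uniformly with a deterministic function is the approach of Härdle and Marron (1985).

In Section 3 we prove the characterization (1.4). It is a maxiset theorem in the sense of Cohen, DeVore, Kerkyacharian and Picard (2001). We also show that for smooth $r$ the bandwidth $\hat b$ is determined by the boundary of the cube and, to first order, does not depend on $r$. That boundary effects can dominate a global criterion is familiar from curve estimation; see Gasser and Müller (1979).

In Section 4 we obtain the exact worst-case rates for $d=1$, the Epanechnikov kernel and $1/4<\beta\le1/2$. In Section 5 we show that a boundary correction makes the rule fail for smooth functions, and that adding a bias term to the criterion repairs it.

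## 2. The asymptotic behavior of the criterion

We work under the following assumptions.

ASSUMPTION 1. The error has mean zero and a finite eighth moment, and its distribution is not concentrated on two points.

ASSUMPTION 2. The covariate has a density $g$ that is positive and Lipschitz on $[0,1]^d$. The kernel $K$ is a bounded symmetric density that vanishes outside $[-1,1]$ and is bounded away from zero near the origin.

ASSUMPTION 3. The set $\mathcal B_n$ of candidate bandwidths has $n^{o(1)}$ elements. The smallest is $n^{-(1-\delta)/d}$ and the largest is $n^{-\delta/d}$, for a fixed $0<\delta<1/(d+4)$. The maximal ratio of consecutive candidates tends to one.

ASSUMPTION 4. The function $r$ is measurable and $|r|\le H$.

The function $r$ is fixed except in Section 4. For use there, Theorem 1 and Lemmas 1 to 3 allow $r$ to depend on $n$, provided that $\max_{b\in\mathcal B_n}\omega(b)\to0$. For fixed $r$ this holds by continuity of translations in $L_2$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $b$. Ties in (1.3) are broken arbitrarily, and $0/0=0$.

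In this section $k_b$ may be any symmetric function such that

$$K_b(x-y)\le k_b(x,y)\le Cb^{-d}\mathbf 1[|x-y|\le b],\tag{2.1}$$

with equality on the left if $x$ has distance more than $b$ from the boundary. For $b\le1/2$ the function $g_b(x)=Ek_b(x,X)$ lies between $c$ and $C$. Put $p(x,y)=k_b(x,y)/g_b(x)$ and $\bar p(x,y)=(p(x,y)+p(y,x))/2$, and set

$$\begin{aligned}
w_b(x)&=E\,\bar p(x,X),\\
\Delta_b(x)&=E\,\bar p(x,X)(r(x)-r(X)),\\
B_b(x)&=\tfrac12E\,p(x,X)(r(x)-r(X))^2,\qquad B(b)=EB_b(X),\\
\Gamma_b(x)&=E\,\bar p(x,X)(r(x)-r(X))^2-E\,p(X,x)B_b(X)-B(b).
\end{aligned}$$

With $\zeta=\varepsilon^2-\sigma^2$ and $N=nb^d$, define

$$a_b=(w_b(X)-1)\zeta+2\Delta_b(X)\varepsilon+\Gamma_b(X),\qquad V(b)=Ea_b^2+\frac\lambda N,$$

where

$$\lambda=4\sigma^4\int K_1^2+\frac{\tau^2}2\int(K_1-K_1*K_1)^2 .$$

The function $\nu_b=|w_b-1|+|\Delta_b|+|\Gamma_b|$ is bounded by $C$. By Assumption 1 the Gram matrix of $1,\varepsilon,\zeta$ is positive definite, so

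$$cE\nu_b(X)^2\le Ea_b^2\le CE\nu_b(X)^2.\tag{2.2}$$

At distance more than $2b$ from the boundary we have $w_b=1+O(b)$. Also $E\Delta_b(X)^2\le CB(b)$ and $E|\Gamma_b(X)|\le4B(b)$. Hence

$$Ea_b^2\le C(b+B(b))\le C(b+\omega(b)^2).\tag{2.3}$$

It is convenient to rescale the criterion as $J(b)=(n-1)^2CV(b)/n$.

THEOREM 1. *Suppose Assumptions 1 to 4 and (2.1) hold. There are random variables $A_n$, not depending on $b$, such that for every $\eta>0$, uniformly in $b\in\mathcal B_n$,*

$$J(b)=A_n+Ea_b^2+\frac{\lambda+o(1)}N+o_p\Big(n^\eta V(b)^{1/2}\big(n^{-1/2}+N^{-1}\big)\Big).\tag{2.4}$$

*Moreover, uniformly in $b\in\mathcal B_n$,*

$$J(b)=A_n+(1+o_p(1))V(b),\tag{2.5}$$

$$\hat\sigma^2(b)=\frac1n\sum_{i=1}^n\varepsilon_i^2+(1+o_p(1))B(b)+o_p(n^{-1/2}).\tag{2.6}$$

PROOF. Fix $b$ and drop it from the notation. For vectors write $\langle u,v\rangle=n^{-1}\sum u_iv_i$ and $\|u\|^2=\langle u,u\rangle$, and let $\bar u$ be the mean of $u$. Put $Z_i=(X_i,\varepsilon_i)$, $e_i=1+\varepsilon_i^2$ and $\ell=N^{-1}\log n$. Let $a_i$ be $a_b$ evaluated at $Z_i$. For distinct $i,j,l$ define

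$$\begin{aligned}
p_{ij}&=p(X_i,X_j),& h_{ij}&=\tfrac12(Y_i-Y_j)^2-\sigma^2,\\
m_i&=E[p_{ij}h_{ij}\mid Z_i],& f_{ij}&=p_{ij}(h_{ij}-m_i),
\end{aligned}$$

$$\varphi_{ij}=f_{ij}+f_{ji}-E[f_{li}p_{lj}+p_{li}f_{lj}\mid Z_i,Z_j].$$

Since $E[p_{ij}\mid Z_i]=1$, we have $E[f_{ij}\mid Z_i]=0$ and $E[\varphi_{ij}\mid Z_i]=0$. The kernel $\varphi$ is symmetric, and

$$|f_{ij}|\le Cp_{ij}e_ie_j,\qquad|\varphi_{ij}|\le Cb^{-d}\mathbf 1[|X_i-X_j|\le2b]\,e_ie_j.\tag{2.7}$$

Integrating out $\varepsilon_j$ and then $X_j$ gives

$$m_i+E[f_{ji}\mid Z_i]=B+\zeta_i+a_i.\tag{2.8}$$

Set

$$\gamma_j=\frac1{n-1}\sum_{l\ne j}(p_{jl}-1),\qquad F_j=\frac1{n-1}\sum_{l\ne j}f_{jl}.$$

Then $EF_j^2\le C/N$. Let $\mathcal G$ be the event that $|\gamma_j|\le C\ell^{1/2}$ for all $j$ and all candidates. For large $C$ its probability tends to one by Bernstein's inequality. It depends on the covariates only. We write $E'$ for expectation restricted to $\mathcal G$.

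On $\mathcal G$, the matrix $P$ with zero diagonal and entries $P_{ij}=p_{ij}/((n-1)(1+\gamma_i))$ has row sums one and entries at most $C/N$. Its column sums are bounded because $p_{ji}\le Cp_{ij}$. Hence its operator norm is bounded.

We use the following consequence of the variance formula of Hoeffding (1948). A U-statistic of fixed order $k$, with a possibly asymmetric kernel $\Phi$, has variance at most

$$C\sum_{\emptyset\ne A\subset\{1,\dots,k\}}n^{-|A|}E\big(E[\Phi\mid Z_i,\ i\in A]^2\big).\tag{2.9}$$

*Step 1: An exact formula.* The statistic $\hat\sigma^2-\sigma^2$ is the mean of

$$M_j=\sum_{l\ne j}P_{jl}h_{jl}=m_j+\frac{F_j}{1+\gamma_j}.$$

Let $M_j^{(i)}$ be $M_j$ computed without observation $i$. From $M_j=P_{ji}h_{ji}+(1-P_{ji})M_j^{(i)}$ we get

$$M_j-M_j^{(i)}=P_{ji}\big(h_{ji}-M_j^{(i)}\big)=\frac{P_{ji}}{1-P_{ji}}(h_{ji}-M_j).\tag{2.10}$$

Put

$$L_i=M_i+\sum_{j\ne i}\big(M_j-M_j^{(i)}\big),\qquad R_i=L_i-B-\zeta_i,\qquad T=\hat\sigma^2-\sigma^2-B.$$

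Then $(n-1)(\hat\sigma^2-\hat\sigma_i^2)=\zeta_i+R_i-T$, and therefore

$$J=\|\zeta\|^2+2\langle\zeta,R\rangle-2T\bar\zeta+\|R-T\|^2.\tag{2.11}$$

On $\mathcal G$ we have $T=\bar m-B+\bar F+O(\ell^{1/2}\|F\|)$. Both $\bar m-B$ and $\bar F$ are centered, and their variances are at most $C/n$ by (2.7) and (2.9). Thus

$$E'T^2\le C(n^{-1}+\ell^2).\tag{2.12}$$

*Step 2: The squared norm of $R$.* Call a vector $\rho$ negligible if $E'\|\rho\|^2\le C\ell^2$. On $\mathcal G$,

$$\frac1{(1+\gamma_j)(1-P_{ji})}=1-\gamma_j+O(\ell).$$

The last expression in (2.10) therefore gives

$$L_i=m_i+\frac1{n-1}\sum_{j\ne i}\big(f_{ij}+f_{ji}-f_{ji}\gamma_j-p_{ji}F_j\big)+\rho_i,$$

where

$$|\rho_i|\le C\ell\,e_i(P^\top e)_i+C\ell^{1/2}\big(|F_i|+(P^\top|F|)_i\big).$$

This remainder is negligible. The terms containing $\gamma_j$ and $F_j$ add up to

$$-\frac1{(n-1)^2}\sum_{j\ne i}\sum_{l\ne j}\psi_{ijl},\qquad\psi_{ijl}=f_{ji}(p_{jl}-1)+p_{ji}f_{jl}.$$

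The part with $l=i$ is bounded by $CN^{-1}e_i(P^\top e)_i$ and is negligible. For $l\ne i$ we have $E[\psi_{ijl}\mid Z_i,Z_j]=0$ and $E\psi_{ijl}^2\le Cb^{-2d}$. Given $Z_i$, the difference $\psi_{ijl}-E[\psi_{ijl}\mid Z_i,Z_l]$ is thus centered in each of $Z_j$ and $Z_l$. Its contribution has second moment at most $Cb^{-2d}/n^2=C/N^2$.

We may hence replace $\psi_{ijl}$ by $E[\psi_{ijl}\mid Z_i,Z_l]$. Replacing the resulting factor $(n-2)/(n-1)$ by one is also negligible. Together with (2.8) this yields, with a new negligible $\rho$,

$$R_i=a_i+U_i+\rho_i,\qquad U_i=\frac1{n-1}\sum_{j\ne i}\varphi_{ij}.\tag{2.13}$$

We have $E\|a+U\|^2=Ea_b^2+E\varphi_{12}^2/(n-1)\le CV$. In particular, $E'\|R\|^2\le CV$.

Up to bounded factors, $\|a+U\|^2$ is a sum of four U-statistics. We bound their variances by (2.9), using (2.2), (2.7), $|a_i|\le C\nu_b(X_i)e_i$ and $Ee_1^4<\infty$.

- The kernel $a_1^2$ has second moment at most $CV$.
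- The kernel $a_1\varphi_{12}$ has second moment at most $Cb^{-d}V$. Its conditional mean given $Z_1$ is zero, and that given $Z_2$ has second moment at most $CV$.
- The kernel $\varphi_{12}^2/(n-1)$ has second moment at most $Cb^{-d}N^{-2}$. Its conditional means given one variable have second moments at most $CN^{-2}$.
- The kernel $\varphi_{12}\varphi_{13}$ has second moment at most $Cb^{-2d}$. Its conditional means vanish unless both $Z_2$ and $Z_3$ are given, and that given $(Z_2,Z_3)$ has second moment at most $Cb^{-d}$.

Since $V\ge\lambda/N$, each of the four variances is at most $CV/n$. Hence

$$\operatorname{Var}\|a+U\|^2\le CV/n.\tag{2.14}$$

*Step 3: The cross term.* The remainder in (2.13) is too large to be used in $\langle\zeta,R\rangle$, so we return to the exact formula. Let $S=(P+P^\top)/2$, with row sums $W_i$. These average to one. The middle expression in (2.10) gives

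$$L_i=2\sum_{j\ne i}S_{ij}h_{ij}-\sum_{j\ne i}P_{ji}M_j^{(i)}.$$

It follows that

$$R_i=(W_i-1)\zeta_i+u_i\varepsilon_i+v_i,\qquad u_i=2\sum_jS_{ij}(r(X_i)-Y_j).$$

Given the covariates, $u_i$ and $v_i$ do not involve $\varepsilon_i$, and they are sums of functions of at most two other errors. Let $E_X$ denote conditional expectation given the covariates. The positive definiteness used for (2.2) gives

$$E_X\big(\|W-1\|^2+\|u\|^2+\|v\|^2\big)\le CE_X\|R\|^2.\tag{2.15}$$

Put $\mu=E\varepsilon^3$. Symmetry of $S$ gives $\bar u=-2\langle W,\varepsilon\rangle$. Hence

$$\langle\zeta,R\rangle+2\mu\bar\varepsilon=\langle\zeta^2-\tau^2-2\mu\varepsilon,\,W-1\rangle+\langle\zeta\varepsilon-\mu,\,u\rangle+\langle\zeta,v\rangle.$$

Each term on the right has the form $\langle\xi,z\rangle$, with $\xi_i$ a centered square-integrable function of $\varepsilon_i$. Given the covariates, decompose $z_i$ into its Hoeffding components $z_{iA}$. Here $|A|\le2$ and $i\notin A$. The products $\xi_iz_{iA}$ are orthogonal for different sets $A\cup\{i\}$, and each such set arises at most three times. Thus $E_X\langle\xi,z\rangle^2\le3n^{-1}E\xi_1^2\,E_X\|z\|^2$. By (2.15),

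$$E'\big(\langle\zeta,R\rangle+2\mu\bar\varepsilon\big)^2\le CV/n.\tag{2.16}$$

Take $A_n=\|\zeta\|^2-4\mu\bar\varepsilon$. Combining (2.11) to (2.14) with (2.16), and using $n^{-1/2}+\ell\le CV^{1/2}$, we obtain

$$E'\Big|J-A_n-Ea_b^2-\frac{E\varphi_{12}^2}{n-1}\Big|\le CV^{1/2}(n^{-1/2}+\ell).\tag{2.17}$$

*Step 4: The constant $\lambda$.* Let $h^0,f^0,\varphi^0$ be the versions of $h,f,\varphi$ for $r=0$. With $\pi_{12}=E[p_{31}p_{32}\mid X_1,X_2]$,

$$\varphi^0_{12}=\tfrac12(p_{12}-\pi_{12})\zeta_2+\tfrac12(p_{21}-\pi_{12})\zeta_1-(p_{12}+p_{21})\varepsilon_1\varepsilon_2.$$

The three terms are orthogonal. Suppose $X_1$ has distance more than $3b$ from the boundary. Then, up to factors $1+O(b)$, both $p_{12}$ and $p_{21}$ equal $K_b(X_1-X_2)/g(X_1)$, and $\pi_{12}$ equals $K_b*K_b(X_1-X_2)/g(X_1)$. The remaining values of $X_1$ have probability $O(b)$. Hence $b^dE(\varphi_{12}^0)^2=\lambda+O(b)$. The Cauchy–Schwarz inequality gives

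$$E(\varphi_{12}-\varphi^0_{12})^2\le CE(f_{12}-f^0_{12})^2\le Cb^{-d}E\,p_{12}(h_{12}-h^0_{12})^2\le Cb^{-d}B.$$

Therefore $b^dE\varphi_{12}^2\to\lambda$ uniformly on $\mathcal B_n$.

Now (2.4) follows from (2.17), Markov's inequality and a union bound over the $n^{o(1)}$ candidates. It implies (2.5) because $n^{-1/2}+N^{-1}\le Cn^{-\delta/2}V^{1/2}$.

*Step 5: The estimator.* Let $\hat\Delta_i=\sum_jS_{ij}(r(X_i)-r(X_j))$. The decomposition of Müller, Schick and Wefelmeyer (2003, proof of Theorem 1) reads

$$\hat\sigma^2-\frac1n\sum_{i=1}^n\varepsilon_i^2=\langle W-1,\zeta\rangle+2\langle\hat\Delta,\varepsilon\rangle-\langle\varepsilon,S\varepsilon\rangle+\hat B,$$

where $\hat B$ is (1.2) with $r(X_i)$ in place of $Y_i$. Since $u=2\hat\Delta-2S\varepsilon$, the first three terms have conditional second moments at most $Cn^{-1}E_X(\|W-1\|^2+\|u\|^2)$. By (2.15), their second moments on $\mathcal G$ are at most $CV/n$.

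On $\mathcal G$, the term $\hat B$ is $1+O(\ell^{1/2})$ times the U-statistic with the non-negative kernel $p_{12}(r(X_1)-r(X_2))^2/2$. This U-statistic has mean $B$ and, by (2.9), variance at most $CB/n$. By (2.3) and a union bound, the error in (2.6) is therefore

$$o_p\big(n^{\eta-1/2}(b+N^{-1}+B)^{1/2}\big).$$

We have $b+N^{-1}\le2n^{-\delta/d}$ and $n^{\eta-1/2}B^{1/2}\le n^{-\eta}B+n^{3\eta-1}$. Taking $\eta$ small proves (2.6). □

REMARK 1. Efficiency requires $B(b)=o(n^{-1/2})$. A criterion that estimated $n$ times the mean square error would contain the term $nB(b)^2$. The function $V$ has no such term. For smooth $r$, its main protection against large bandwidths is the deviation of $w_b$ from one.

## 3. Efficiency of the cross-validated estimator

Write

$$D_n=\hat\sigma^2(\hat b)-\frac1n\sum_{i=1}^n\varepsilon_i^2 .$$

Assumptions 1 to 4 are in force throughout. The first two lemmas hold for every $k_b$ that satisfies (2.1).

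LEMMA 1. *For $s,t\in(0,1]$ and $b\le1/2$,*

$$\omega(s)\le C\max(1,s/t)\,\omega(t),\qquad c\,\omega(b)^2\le B(b)\le C\omega(b)^2,$$

*with constants that do not depend on $r$. In particular, $\omega(t)\ge c\,\omega(1)\,t$.*

PROOF. We use $(r(x)-r(y))^2\le2(r(x)-r(z))^2+2(r(z)-r(y))^2$. The choice $z=(x+y)/2$ and a change of variables give $\omega(2t)\le2\omega(t)$.

For $|x-y|\le s\le t$, the points $z$ of the cube within distance $t$ of both $x$ and $y$ fill a volume of at least $t^d$. Averaging over them gives $\omega(s)^2\le2^{d+2}\omega(t)^2$. These two bounds imply the first assertion. The second follows from it, since $c\,\omega(cb)^2\le B(b)\le C\omega(b)^2$ by (2.1) and Assumption 2. □

LEMMA 2. *Let $0<t_n\le n^{-\delta/d}$, and suppose that $Ea_b^2\le C/(nt_n^d)$ for $t_n\le b\le2t_n$. Then*

$$D_n\ge c\,\omega(t_n)^2+o_p(n^{-1/2}).$$

PROOF. By (2.6) and Lemma 1 it suffices to show that $\hat b\ge ct_n$ with probability tending to one. This is clear if $t_n$ is below the smallest candidate. Otherwise there is a candidate $b$ in $[t_n,2t_n]$. By (2.5), with probability tending to one,

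$$\frac{\lambda}{n\hat b^d}\le V(\hat b)\le2V(b)\le \frac{C}{nt_n^d}.\qquad\square$$

Until the end of Section 4 we use the original weights, $k_b(x,y)=K_b(x-y)$. Let $\bar K$ be the distribution function of $K$. Let $g_\partial$ be the integral of $g$ over the boundary of the cube, so that $g_\partial=g(0)+g(1)$ for $d=1$. Define

$$Q(u)=\int_0^\infty\frac{K(t-u)}{\bar K(t)}\,dt,\qquad\kappa=\frac{\tau^2g_\partial}4\int_0^2(Q(u)-1)^2\,du.$$

LEMMA 3. *We have $\kappa>0$ and $\tau^2E(w_b(X)-1)^2=\kappa b+O(b^2)$. In particular, $Ea_b^2\ge cb$ for small $b$.*

PROOF. The function $Q$ is continuous and equals one on $[2,\infty)$. For every kernel,

$$Q(0)=\log\bar K(\infty)-\log\bar K(0)=\log2\ne1.$$

Hence $\kappa>0$.

Put $x_l'=\min(x_l,1-x_l)$ and let $b\le1/4$. Since $g$ is Lipschitz and positive, $g_b(x)=(1+O(b))\,g(x)\prod_l\bar K(x_l'/b)$. Therefore

$$2w_b(x)-1=Ep(X,x)=(1+O(b))\prod_lQ(x_l'/b).$$

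The set where at least two of the $x_l'$ are below $2b$ has volume $O(b^2)$. Where none is, $w_b-1=O(b)$. Integration over the remaining $2d$ strips gives $\kappa b+O(b^2)$. The last assertion follows from (2.2). □

THEOREM 2. *Suppose Assumptions 1 to 4 hold, with $r$ fixed. Then the following are equivalent:*

(a) *$\hat\sigma^2(\hat b)$ is efficient;*

(b) *$n^{1/2}(\hat\sigma^2(\hat b)-\sigma^2)$ converges in distribution to $N(0,\tau^2)$;*

(c) *$\omega(t)=o(t^{(d+1)/4})$.*

*Furthermore, $\hat\sigma^2(\hat b)-\sigma^2=O_p(n^{-1/2})$ if and only if $\omega(t)=O(t^{(d+1)/4})$.*

PROOF. Put $b_n=n^{-1/(d+1)}$, so that $b_n=1/(nb_n^d)\ge n^{-1/2}$. By Lemma 1, the two conditions on $\omega$ are equivalent to $\omega(b_n)^2=o(n^{-1/2})$ and $\omega(b_n)^2=O(n^{-1/2})$, respectively.

Suppose $\omega(b_n)^2=O(n^{-1/2})$, and take a candidate $b$ in $[b_n,2b_n]$. By Lemma 3, (2.5) and (2.3), with probability tending to one,

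$$c\hat b\le V(\hat b)\le2V(b)\le Cb_n.$$

Lemma 1 then gives $B(\hat b)\le C\omega(b_n)^2$. By (2.6), both conditions on $\omega$ are sufficient.

Conversely, suppose $D_n=O_p(n^{-1/2})$. The function $t^d\omega(t)^2$ is continuous and non-decreasing, and it tends to zero at the origin. Let $t_n$ be the largest $t\le b_n$ at which it is at most $1/n$. By (2.3) and Lemma 1, Lemma 2 applies to $t_n$. It gives $\omega(t_n)^2=O(n^{-1/2})$, and even $\omega(t_n)^2=o(n^{-1/2})$ under (a). If $t_n<b_n$, then

$$\frac1{nt_n^d}=\omega(t_n)^2\le Cn^{-1/2}\le\frac C{nb_n^d}.$$

Hence $t_n\ge cb_n$ in any case, and $\omega(b_n)\le C\omega(t_n)$ by Lemma 1. Thus both conditions are necessary.

Clearly (a) implies (b). For the converse, let $G_n=n^{1/2}\bar\zeta$. By (2.6), $D_n=D_n^++o_p(n^{-1/2})$. Under (b), the non-negative variable $\arctan(G_n+n^{1/2}D_n^+)-\arctan G_n$ therefore has mean tending to zero. Since $G_n$ is tight, $n^{1/2}D_n^+\to0$ in probability. □

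REMARK 2. Let $d=1$. By Theorem 2, the cross-validated estimator is efficient for all Hölder functions with exponent above 1/2. This fails at 1/2. Weierstrass' function $\sum_k2^{-k/2}\cos(2^k\pi x)$ is Hölder with exponent 1/2, and its $\omega(t)^2$ has exact order $t$ by Parseval's identity.

The order is also $t$ for a function that is Lipschitz apart from one interior jump. In both examples $\hat\sigma^2(\hat b)$ is root-$n$ consistent but not efficient, whereas $\hat\sigma^2(n^{-2/3})$ is efficient by (2.6).

For smooth regression functions we can identify the selected bandwidth.

THEOREM 3. *Suppose Assumptions 1 to 4 hold, with $r$ fixed and $\omega(t)^2=o(t)$. Then, in probability,*

$$n^{1/(d+1)}\,\hat b\to c_*=(d\lambda/\kappa)^{1/(d+1)}.$$

PROOF. Now $E\Delta_b(X)^2+E\Gamma_b(X)^2=o(b)$. By Lemma 3 we have $V(b)=(1+o(1))\,b_n\,v(b/b_n)$ uniformly on $\mathcal B_n$, with $b_n=n^{-1/(d+1)}$ and $v(x)=\kappa x+\lambda x^{-d}$. By (2.5) and Assumption 3, $v(\hat b/b_n)$ converges in probability to the minimum of $v$. The function $v$ is strictly convex and has its minimum at $c_*$. □

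REMARK 3. Let $d=3$. By (2.6), the smallest candidate gives an efficient estimator for every Lipschitz function. By Theorem 2 and Lemma 1, $\hat b$ does so only if $r$ is almost everywhere constant.

For continuously differentiable $r$, a Taylor expansion gives $B(b)/b^2\to B_0=\frac12\int u^2K(u)\,du\,\sum_lE(\partial_lr(X))^2$. By Theorem 3 and (2.6), the limit distribution of $n^{1/2}(\hat\sigma^2(\hat b)-\sigma^2)$ is then $N(c_*^2B_0,\tau^2)$.

## 4. Worst-case rates over Hölder balls

We now take $d=1$ and the Epanechnikov kernel $K(x)=\frac34(1-x^2)_+$, which Müller, Schick and Wefelmeyer use in their simulations. Let $\mathcal H$ be the set of functions with $|r|\le H$ and $|r(x)-r(y)|\le H|x-y|^\beta$. For $\beta>1/4$, a suitable non-random bandwidth gives the rate $n^{-1/2}$ on $\mathcal H$. Put

$$\alpha=\begin{cases}\dfrac{2\beta}{2\beta+1},&1/4<\beta\le1/3,\\[2ex]\dfrac{1+\beta}{4-2\beta},&1/3\le\beta\le1/2.\end{cases}$$

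In each range, $\alpha$ is the smaller of the two expressions.

THEOREM 4. *Let $d=1$, let $K$ be the Epanechnikov kernel, and suppose Assumptions 1 to 3 hold. Let $H>0$ and $1/4<\beta\le1/2$. Then $D_n=O_p(n^{-\alpha})$ along every sequence of regression functions in $\mathcal H$. Along some such sequence, $P(D_n\ge cn^{-\alpha})\to1$.*

For $\beta<1/2$ we have $\alpha<1/2$, so the same statements hold for $\hat\sigma^2(\hat b)-\sigma^2$.

PROOF. On $\mathcal H$ we have $|\Delta_b|\le Cb^\beta$ and $|\Gamma_b|\le Cb^{2\beta}$. Also $E|w_b(X)-1|\le Cb$. Since $4\beta>1$, Lemma 3 gives, uniformly on $\mathcal H$,

$$Ea_b^2=(\kappa+o(1))\,b+4\sigma^2E\Delta_b(X)^2.\tag{4.1}$$

Moreover,

$$\Delta_b(x)=r(x)-K_b*r(x)+O(b),\qquad2b<x<1-2b.\tag{4.2}$$

*Step 1: The lower bound.* The function $r(x)=\frac H2h^\beta\cos(x/h)$ belongs to $\mathcal H$. For $t\le h\to0$ it satisfies $\omega(t)^2\ge ch^{2\beta-2}t^2$. By (4.1) and (4.2), it also satisfies $Ea_b^2\le C(b+h^{2\beta-4}b^4)$. Lemma 2 therefore applies to each of the choices

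$$t_n=h=n^{-1/(2\beta+1)}\qquad\text{and}\qquad t_n=n^{-1/2},\quad h=t_n^{3/(4-2\beta)}.$$

The corresponding values of $h^{2\beta-2}t_n^2$ are $n^{-2\beta/(2\beta+1)}$ and $n^{-(1+\beta)/(4-2\beta)}$. This proves the lower bound.

*Step 2: The criterion in the frequency domain.* Now let $r$ run through any sequence in $\mathcal H$. Let $\tilde r$ be the even extension of $rg^{1/2}$ with period 2. It is Hölder with exponent $\beta$ and constant $C$. Let $c_k$, $k\ge1$, be its coefficients with respect to $2^{1/2}\cos(\pi kx)$. With $\hat K(u)=3(\sin u-u\cos u)/u^3$ the Fourier transform of $K$, set

$$\Lambda(b)=\sum_kc_k^2\big(1-\hat K(\pi kb)\big)^2,\qquad\Omega(t)=\sum_kc_k^2\min\big(1,(\pi kt)^2\big).$$

By Parseval's identity, $\Omega(t)$ is comparable to the average over $|u|\le t$ of $\int_{-1}^1(\tilde r(x+u)-\tilde r(x))^2dx$. Hence

$$\Lambda(t)\le C\Omega(t)\le Ct^{2\beta},\qquad B(b)\le C(\Omega(b)+b^2).\tag{4.3}$$

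The functions $g^{1/2}\Delta_b$ and $\tilde r-K_b*\tilde r$ are both $O(b^\beta)$. By (4.2) they differ by $O(b)$ on $(2b,1-2b)$. Thus $E\Delta_b(X)^2=\Lambda(b)+O(b^{1+\beta})$.

Put $V_0(b)=\kappa b+\lambda/(nb)$. We have $n^{-1/2}+N^{-1}\le CV_0(b)$, and $V(b)\le Cn^{-\delta/2}$ on $\mathcal B_n$. So (2.4) and (4.1) give, uniformly on $\mathcal B_n$,

$$J(b)=A_n+(1+o_p(1))V_0(b)+4\sigma^2\Lambda(b).$$

With probability tending to one we therefore have

$$\tfrac45V_0(\hat b)+4\sigma^2\Lambda(\hat b)\le\tfrac65V_0(b)+4\sigma^2\Lambda(b)\tag{4.4}$$

for all candidates $b$. We argue on this event. Let $t_n=n^{-1/(2\beta+1)}$. Taking $b$ close to $t_n$ shows that the left side of (4.4) is at most $Ct_n^{2\beta}$. In particular,

$$\Lambda(\hat b)\le Ct_n^{2\beta}.\tag{4.5}$$

Below the smallest candidate, $V_0(b)\ge\lambda n^{-\delta}$, which is of larger order than $t_n^{2\beta}$. Hence (4.4) holds for these $b$ as well.

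*Step 3: Comparison with smaller bandwidths.* The function $\Lambda$ need not be monotone, because $\hat K$ oscillates. We overcome this by averaging (4.4) over $b$.

Let $\Psi=1-(1-\hat K)^2=2\hat K-\hat K^2$. This function is positive on $[0,4]$ and satisfies $|\Psi(u)|\le7/u^2$ for $u\ge4$. Furthermore,

$$\int_0^\infty\Psi(u)\,du=\pi\Big(2K(0)-\int K^2\Big)=\frac{9\pi}{10}>\frac74.$$

Thus $\int_0^A\Psi\ge c$ for all $A\ge1$. By dominated convergence there are $\theta,\eta_0\in(0,1/2)$ such that

$$\int_0^Av^\theta\,\Psi(v\xi(v))\,dv\ge c\min(1,A^{1+\theta}),\qquad A>0,\tag{4.6}$$

for every measurable function $\xi$ with values in $[1,1+\eta_0]$.

Let $s_0\le1/4$, and let $\mathsf A$ denote averaging over $s\in(0,s_0)$ with density proportional to $s^\theta$. Put $s'=s$ if $s\hat b$ is below all candidates. Otherwise let $s'\hat b$ be the smallest candidate not below $s\hat b$. For large $n$ we have $1\le s'/s\le1+\eta_0$.

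By (4.6), $\mathsf A\Psi(s'u)\ge cu^{-1-\theta}$ for $u\ge1$, with $c$ independent of $s_0$. There is thus a $u_0\ge4$, independent of $s_0$, such that $\mathsf A\Psi(s'u)\ge\Psi(u)$ for $u\ge u_0$. On $[0,u_0]$ we have $(1-\hat K(u))^2\ge cu^4$, while $(1-\hat K(s'u))^2\le4s_0^4u^4$. For a sufficiently small fixed $s_0$ it follows that

$$(1-\hat K(u))^2-\mathsf A(1-\hat K(s'u))^2\ge cu^4\,\mathbf 1[u\le1],\qquad u\ge0.$$

Now average (4.4) over $b=s'\hat b$. Since $\mathsf As'\le1/2$ and $\mathsf A(1/s')\le C$, we obtain

$$\hat b+\sum_{\pi k\hat b\le1}c_k^2(\pi k\hat b)^4\le\frac C{n\hat b}.\tag{4.7}$$

In particular, $\hat b\le Cn^{-1/2}$.

*Step 4: The bias.* By (2.6) and (4.3) it remains to show that $\Omega(\hat b)\le Cn^{-\alpha}$. For $\hat b\le t_n$ this follows from (4.3).

Let $\hat b>t_n$ and $y\ge1$. Split the sum defining $\Omega(\hat b)$ according to whether $\pi k\hat b$ lies in $(0,1/y]$, in $(1/y,1]$ or in $(1,\infty)$. Bounding the three parts by (4.3), (4.7) and (4.5), respectively, gives

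$$\Omega(\hat b)\le C\Big(y^{-2}(y\hat b)^{2\beta}+\frac{y^2}{n\hat b}+t_n^{2\beta}\Big).$$

Choose $y$ by $y^{4-2\beta}=n\hat b^{1+2\beta}$. The first two terms then both equal

$$n^{-(1-\beta)/(2-\beta)}\,\hat b^{(3\beta-1)/(2-\beta)}.$$

On the range $t_n\le\hat b\le Cn^{-1/2}$, this is largest at the left endpoint if $\beta\le1/3$ and at the right endpoint if $\beta\ge1/3$. In both cases it is at most $Cn^{-\alpha}$. □

REMARK 4. For $1/3<\beta<1/2$ the rate is even slower than $n^{-2\beta/(2\beta+1)}$, the rate of the integrated squared error for estimating the whole function $r$. The reason is that a frequency $k$ below $1/b$ enters the bias with weight $(kb)^2$, but the criterion only with weight $(kb)^4$.

## 5. Two modifications of the rule

Lemma 3 exhibits a defect of the weights: near the boundary their row averages are not close to one. The usual remedy is reflection (Schuster, 1985), that is,

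$$k_b(x,y)=b^{-d}\prod_{l=1}^d\Big[K\Big(\frac{x_l-y_l}b\Big)+K\Big(\frac{x_l+y_l}b\Big)+K\Big(\frac{2-x_l-y_l}b\Big)\Big].\tag{5.1}$$

This kernel satisfies (2.1). But it removes the term $\kappa b$ that kept $\hat b$ small.

THEOREM 5. *Suppose Assumptions 1 to 3 hold, and use the kernel (5.1) in (1.2) and (1.3). Let $g$ and $r$ be twice continuously differentiable on the cube, with $r$ not constant. Then $P(D_n\ge cn^{-2/(d+3)})\to1$, so that $\hat\sigma^2(\hat b)$ is not efficient. If the normal derivatives of $g$ and $r$ vanish on the boundary, then $P(D_n\ge cn^{-2/(d+4)})\to1$.*

PROOF. Integrating a function against $k_b(x,\cdot)$ is the same as convolving its reflected extension with $K_b$. Hence $w_b-1=O(b)$, $\Delta_b=O(b)$ and $\Gamma_b=O(b^2)$ on the whole cube. If $x$ has distance more than $2b$ from the boundary, then

$$\bar p(x,y)g(y)=K_b(x-y)\Big(1+\frac{\nabla g(x)^\top(y-x)}{2g(x)}+O(b^2)\Big).$$

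By symmetry of $K$, both $w_b(x)-1$ and $\Delta_b(x)$ are then $O(b^2)$. Thus $Ea_b^2=O(b^3)$.

If the normal derivatives vanish, the reflected extensions of $g$ and $r$ have Lipschitz gradients. The same expansion, applied to these extensions, is then valid for all $x$, and $Ea_b^2=O(b^4)$.

Apply Lemma 2 with $t_n=n^{-1/(d+3)}$ or $t_n=n^{-1/(d+4)}$, and use $\omega(t)\ge ct$ from Lemma 1. □

For example, let $X$ be uniform on $[0,1]$, let the errors be normal, and let $r(x)=\cos\pi x$. With the original weights the cross-validated estimator is efficient. With the corrected weights its error is at least of order $n^{-2/5}$.

REMARK 5. The losses described above can be avoided by a change of criterion. Let $\check\sigma^2$ be the minimum of $\hat\sigma^2(b)$ over $\mathcal B_n$, and let $\tilde b$ minimize

$$CV(b)+\big(\hat\sigma^2(b)-\check\sigma^2\big)^2.$$

Under the conditions of Theorem 1, $V$ tends to zero uniformly on $\mathcal B_n$. By (2.5), $CV$ therefore varies by $o_p(1/n)$ over $\mathcal B_n$. Hence $\hat\sigma^2(\tilde b)=\check\sigma^2+o_p(n^{-1/2})$, and (2.6) gives

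$$\hat\sigma^2(\tilde b)=\frac1n\sum_{i=1}^n\varepsilon_i^2+(1+o_p(1))\min_{b\in\mathcal B_n}B(b)+o_p(n^{-1/2}).$$

With either choice of weights, this estimator is efficient whenever some sequence of candidates gives an efficient estimator. In particular, it is efficient if $\omega(t)=O(t^\beta)$ with $\beta>d/(4(1-\delta))$.
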